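\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\defi}[1]{\textbf{#1}}

\title{When Can a Coalition Mix?\\ Sharp Thresholds for Finite Space Mean-Field Type Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equilibria of mean-field type games (MFTGs) may require a whole coalition to act on one random draw that is hidden from its opponents. Decentralized agents have only private randomness and public empirical distributions. We determine when they can produce such a draw themselves. Each coalition has $N$ agents, and each stage is preceded by $L$ rounds in which agents display one of $d$ symbols and the empirical distribution is published. We prove that every finite space MFTG has profiles of vanishing exploitability if and only if $L\log N/N\to\infty$. When the symbols are perturbed by individual noise, the condition becomes $L/N\to\infty$. For noiseless symbols and patient coalitions with free movement, we also solve the critical window. The limit is a game in which each coalition mixes under a mutual information budget $\lim (d-1)L\log N/(2N)$, and we obtain its equilibrium payoffs and its least exploitability exactly. In a two-state pursuit game, the least exploitability is Shannon's binary distortion-rate function.
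\end{abstract}

\section{Introduction}

Mean-field type games (MFTGs) model competition between a few large coalitions whose members cooperate~\cite{tembine}. Each coalition is replaced by a central player who steers a probability distribution. The purpose of this reduction is to obtain policies that finitely many decentralized agents can use.

Shao, Shen and Lauri\`ere~\cite{ssl} pursue this program for finite state and action spaces. Their Theorem~2.4 turns an MFTG equilibrium into an approximate equilibrium of the finite-population game, under Lipschitz conditions and for a small discount factor. They then apply Nash Q-learning to a discretized MFTG. The two steps concern different policies. In the first, agents randomize independently, so the central players use pure strategies. In the second, the central players mix. Mixing cannot be dropped: without it, even a zero-sum game may have no value~\cite{guan}. But a mixed central strategy needs a coin that all members of the coalition see and that no opponent sees. The general theory of Lambrecht and Lauri\`ere~\cite{ll} takes this coin as part of the model. The finite-population game of~\cite{ssl} does not have it.

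We ask whether the agents can manufacture the coin from what they observe. Public messages with known senders cannot help, because independent agents remain independent given such messages. An empirical distribution, however, is anonymous. If two agents display random bits and the published count is one, they share a bit that nobody else knows~\cite{as}. The question is how long it takes to extend this to almost all of $N$ agents, and which game is played when there is less time.

{\bf Main contributions.} We establish the following results.
\begin{enumerate}[leftmargin=0.6cm,itemsep=0pt]
\item We find a necessary and sufficient condition for approximate Nash equilibria to exist in all finite space MFTGs with private randomness only (Theorem~\ref{thm:exist}). The threshold is $N/\log N$ rounds per stage without noise, and $N$ rounds with noise. Above it, the agents can implement the mixed equilibria targeted by Nash Q-learning, for every discount factor and against arbitrary deviations.
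\item In the noiseless critical window, we identify the limit game for patient coalitions with free movement, with any number of coalitions and general-sum rewards (Theorem~\ref{thm:window}). It interpolates between the pure and the mixed MFTG.
\item We bound the unpredictability of the mean field for all policies and all horizons (Theorem~\ref{thm:info}). We match this bound by a protocol that broadcasts a secret through the mean field (Theorem~\ref{thm:broadcast}). Without noise, the leading constants agree.
\end{enumerate}

Section~\ref{sec:model} introduces the model and states the two results on equilibria. Sections~\ref{sec:info} and~\ref{sec:broadcast} present the information bound and the protocols. Section~\ref{sec:example} solves an example, and Section~\ref{sec:conclusion} discusses related works and limitations. Complete proofs are in the appendices.

\section{Definition of the model}\label{sec:model}

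We write $\Delta(E)$ for the probability measures on $E$, and $H$, $I$ and $\KL$ for entropy, mutual information and relative entropy. Logarithms are natural unless indicated. Limits are taken as $N\to\infty$, and $C$ denotes constants that do not depend on $N$.

\subsection{Finite-population game with signalling}

There are $m\ge2$ coalitions of $N$ agents each. Coalition $i$ has finite state and action spaces $S^i$ and $A^i$, a transition kernel $p^i(\cdot|x,a,\mu)$ and a reward $r^i(x,a,\mu)$, where $\mu\in\bar S=\prod_i\Delta(S^i)$. Initial states are independent, with law $\bar s_0^i$ in coalition $i$. These data and a discount factor $\gamma\in(0,1)$ form an \defi{MFTG}. We also fix $d\ge2$ and a $d\times d$ stochastic matrix $P$, called the \defi{channel}.

\begin{assumption}\label{assm}
{\bf (a)} The functions $p^i$ and $r^i$ are continuous in $\mu$.\\
{\bf (b)} The channel is either \defi{noiseless}, meaning that $P$ is the identity, or \defi{noisy}, meaning that all its entries are positive and its rows are not all equal.
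\end{assumption}

Assumption~\ref{assm} is in force throughout. Given an integer $L=L_N\ge0$, stage $t\ge0$ proceeds as follows.
\begin{enumerate}[leftmargin=0.6cm,itemsep=0pt]
\item The empirical state distributions $\mu_t=(\mu^1_t,\dots,\mu^m_t)$ are published.
\item There are $L$ \defi{signalling rounds}. In each one, every agent chooses an input $y\in[d]$ and displays a symbol drawn from $P(\cdot|y)$. The empirical distribution of the displayed symbols of each coalition is published.
\item All agents choose actions simultaneously. The empirical state-action distributions $\nu^i_t$ are published, rewards are collected, and states move according to $p^i(\cdot|x,a,\mu_t)$.
\end{enumerate}
All random draws are independent across agents. Signalling rounds affect neither states nor rewards. One may think of a symbol as a position that can be changed many times between two payoff dates.

A \defi{policy} $\pi^i$ assigns a rule to each agent of coalition $i$, and rules may differ between agents. An agent may use the public record, her private random draws, and her own past states, inputs, displayed symbols and actions. There is no common randomness and no private communication. The normalized payoff is
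\[
J^i(\pi)=(1-\gamma)\,\EE\sum_{t\ge0}\gamma^t\sum_{x,a}\nu^i_t(x,a)\,r^i(x,a,\mu_t).
\]

\begin{definition}[Exploitability]
The \defi{exploitability} of a profile $\pi$ is $\cE(\pi)=\sum_i\cE^i(\pi)$, where $\cE^i(\pi)=\sup_{\tilde\pi^i}J^i(\tilde\pi^i;\pi^{-i})-J^i(\pi)$. The \defi{least exploitability} is $\cE^*_N=\inf_\pi\cE(\pi)$.
\end{definition}

\subsection{Discretized MFTG and existence of approximate equilibria}

A mean-field action is an element $\bar a$ of $\bar A^i=\Delta(A^i)^{S^i}$. We use the $\ell^1$ distance on $\bar S$ and the distance $\max_x\|\bar a(\cdot|x)-\bar a'(\cdot|x)\|_1$ on $\bar A^i$. Write $(\mu^i\otimes\bar a)(x,a)=\mu^i(x)\bar a(a|x)$. Let $\bar F^i(\mu,\bar a)$ and $\bar r^i(\mu,\bar a)$ be the averages of $p^i(\cdot|x,a,\mu)$ and $r^i(x,a,\mu)$ under $\mu^i\otimes\bar a$.

Following~\cite[Section~3.1]{ssl}, a \defi{discretized MFTG} of mesh $\eta$ is given by finite $\eta$-nets $\check S\subset\bar S$ and $\check A^i\subset\bar A^i$. It is the finite stochastic game with rewards $\bar r^i$, transitions $\mathrm{Proj}_{\check S}\circ\bar F$ and initial state $\mathrm{Proj}_{\check S}(\bar s_0)$, where $\mathrm{Proj}_{\check S}$ selects a nearest point. By Fink's theorem~\cite{fink}, every finite discounted stochastic game has a profile of stationary mixed strategies that is a Nash equilibrium from every state. We call such a profile a \defi{stationary equilibrium}.

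\begin{theorem}[Existence threshold]\label{thm:exist}
Let $\Theta_N=N/\log N$ if the channel is noiseless, and $\Theta_N=N$ if it is noisy. Then $\cE^*_N\to0$ for every MFTG if and only if $L_N/\Theta_N\to\infty$. More precisely:

{\bf (a)} Suppose $L_N/\Theta_N\to\infty$. Fix an MFTG and $\epsilon>0$. Let $\check\pi$ be any stationary equilibrium of a discretized MFTG of sufficiently small mesh. For all large $N$, some profile $\pi$ satisfies $\cE(\pi)\le\epsilon$ and gives each coalition a payoff within $\epsilon$ of its payoff under $\check\pi$.

{\bf (b)} Suppose $\liminf L_N/\Theta_N<\infty$. There is a zero-sum MFTG with two coalitions, deterministic transitions and Lipschitz rewards such that $\limsup\cE^*_N>0$ for every $\gamma\in(0,1)$.
\end{theorem}

Part (a) requires no regularity of policies or value functions and no restriction on $\gamma$. Part (b) shows that memory and asymmetric roles cannot make up for a shortage of rounds.

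\begin{proof}[Proof (sketch)]
For (a), the agents track a state of the discretized game. One agent per coalition draws the central action and broadcasts it secretly. For (b), the information bound lets a pursuing coalition predict an evading one. See Appendix~\ref{app:exist}.
\end{proof}

\subsection{MFTG with an information budget}

We now describe what happens when $L_N$ is of order $N/\log N$. An MFTG has \defi{free movement} if $A^i=S^i$, the next state equals the action, and the rewards do not depend on the action. The average reward of coalition $i$ is then a continuous function $u^i(\mu)$, which can be arbitrary. Let $\mathcal U\subset\mathbb R^m$ be the convex hull of the range of $u=(u^1,\dots,u^m)$.

A mixed central action is a measure $\sigma\in\Delta(\Delta(A^i))$. With $\bar\sigma=\int\nu\,\sigma(d\nu)$, its \defi{information} is
\[
\cI(\sigma)=\int\KL(\nu\,\|\,\bar\sigma)\,\sigma(d\nu)=H(\bar\sigma)-\int H(\nu)\,\sigma(d\nu).
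\]
This is the mutual information between the central draw and the action of one agent. It vanishes exactly on pure central actions. The best-response payoff against $\sigma^{-i}=(\sigma^j)_{j\ne i}$ is
\[
g^i(\sigma^{-i})=\max_{\nu^i}\int u^i(\nu^i,\nu^{-i})\prod_{j\ne i}\sigma^j(d\nu^j).
\]

\begin{definition}[Minmax level with a budget]
For $R\in[0,\infty]$, let
\[
v^i(R)=\min\Big\{\int g^i\,d\theta\ :\ \int\cI(\sigma^j)\,\theta(d\sigma^{-i})\le R\ \text{ for all }j\ne i\Big\},
\]
where $\theta$ ranges over probability measures on profiles $\sigma^{-i}$.
\end{definition}

The objective and the constraints are linear and weakly continuous on a compact convex set. Hence $v^i$ is nonincreasing, convex and lower semicontinuous, and therefore continuous. It is the pure minmax level at $R=0$ and the mixed minmax level for $R\ge\max_j\log|A^j|$.

\begin{theorem}[Critical window]\label{thm:window}
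Consider an MFTG with free movement and the noiseless channel. Suppose that $\gamma=\gamma_N\to1$, at any speed, and that
\[
\frac{(d-1)L_N\log N}{2N}\longrightarrow R\in[0,\infty].
\]
{\bf (a)} Every sequence of profiles $\pi_N$ satisfies $\liminf\,\sup_{\tilde\pi^i}J^i(\tilde\pi^i;\pi_N^{-i})\ge v^i(R)$ for all $i$.\\
{\bf (b)} For every $w\in\mathcal U$, there are profiles with $J^i(\pi_N)\to w^i$ and $\cE^i(\pi_N)\to(v^i(R)-w^i)^+$ for all $i$.

Consequently, the limits of payoffs of profiles with vanishing exploitability are exactly the vectors $w\in\mathcal U$ with $w^i\ge v^i(R)$ for all $i$, and
\begin{equation}\label{eq:least}
\lim\cE_N^*=\min_{w\in\mathcal U}\sum_{i=1}^m\big(v^i(R)-w^i\big)^+ .
\end{equation}
\end{theorem}

Thus each round is worth $(d-1)\log N/(2N)$ nats of mixing, which a coalition can save and spend later. The proof is in Appendix~\ref{app:window}.

\section{An information bound for the mean field}\label{sec:info}

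Let $\cF_t$ be the public record just before the actions of stage $t$. We measure the unpredictability of coalition $i$ by
\[
D^i_t=\EE\,\KL\big(\nu^i_t\,\big\|\,\EE[\nu^i_t|\cF_t]\big).
\]

\begin{theorem}[Information bound]\label{thm:info}
For every MFTG, profile, coalition $i$ and horizon $T\ge1$,
\begin{equation}\label{eq:budget}
\frac1T\sum_{t<T}D^i_t\le R_N\qquad\text{and}\qquad(1-\gamma)\sum_{t\ge0}\gamma^tD^i_t\le R_N,
\end{equation}
where
\[
R_N=(1+o(1))\frac{((d-1)L+C)\log N}{2N}\quad\text{(noiseless)},\qquad R_N=C\,\frac{L+\log N}{N}\quad\text{(noisy)}.
\]
Here $C$ depends only on $P$ and the sizes of the spaces, and $o(1)$ depends only on $N$.
\end{theorem}

By Pinsker's inequality, when $L_N=o(\Theta_N)$ the aggregate action at each fixed stage is asymptotically a function of the public record. In this sense, the central players are then pure.

\begin{proof}[Proof (sketch)]
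An unexpected empirical distribution reveals information about a typical agent. Summed over agents, this information is at most the entropy of the publications. That entropy is in turn controlled by their unpredictability, which closes the estimate. With noise, most of the entropy is fresh noise, and we remove it by conditioning on half of the agents. See Appendix~\ref{app:info}.
\end{proof}

\section{Secret broadcast through the mean field}\label{sec:broadcast}

\subsection{Broadcasting one message}

In a \defi{protocol}, a coalition uses a fixed number of signalling rounds and fresh randomness, and ignores the other coalitions. Its \defi{record} is the sequence of distributions that the coalition publishes in these rounds.

\begin{theorem}[Secret broadcast]\label{thm:broadcast}
Fix $M\ge2$ and $\epsilon\in(0,1)$. There is a protocol in which one agent, the sender, holds $W\in[M]$ and each agent outputs an element of $[M]\cup\{\bot\}$, with the following properties.

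{\bf (a)} It uses at most $(1+o(1))\dfrac{2N\log(4M/\epsilon)}{(d-1)\log N}$ rounds if the channel is noiseless, and $O(N)$ rounds if it is noisy.

{\bf (b)} The law of the record does not depend on $W$. In the noisy case, this holds up to $o(1)$ in total variation.

{\bf (c)} For each $W$, with probability $1-o(1)$, at least $(1-\epsilon)N$ agents output $W$. In the noiseless case, with probability $1-o(1)$, exactly $\lceil(1-\epsilon)N\rceil$ agents output $W$ and all others output $\bot$.

In the noiseless case, the $N$ receivers may be a fixed subgroup of a larger coalition, and the sender may be any member of that coalition.
\end{theorem}

\begin{proof}[Proof (sketch)]
Each agent draws a short seed, and the coalition publishes random hashes of the vector of seeds. After a certain time, a plausible vector is either close to the true one or differs from it almost everywhere. The sender privately learns a few seeds. This lets her recognize the true vector slightly before the public can, and she stops the hashing at that moment. She then announces $M$ vectors, with her estimate in position $W$ and posterior samples in the other positions. To an outsider the list is exchangeable, while almost every agent finds her own seed in position $W$ only. See Appendix~\ref{app:broadcast}.
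\end{proof}

\subsection{Mixing at the mutual information rate}

Broadcasting a long sequence of central draws costs their entropy. This is wasteful, since an agent only needs her own actions. The next result lowers the cost to $\cI$. It also makes the resulting empirical distribution exact, so that its fluctuations cannot reveal future draws.

\begin{proposition}[Synthesis]\label{prop:synth}
Let the channel be noiseless, with $(d-1)L_N\log N/(2N)\to R$. Let $A$ be finite and $a_0\in A$. Let $(\sigma_s)_{s\ge1}$ be a periodic sequence in $\Delta(\Delta(A))$, each term supported on finitely many rational points, whose average information $\bar\cI$ satisfies $\bar\cI<R$. Fix $\epsilon>0$.

For every sufficiently large multiple $n$ of the period, and then for all large $N$, there is a protocol of $nL_N$ rounds that gives each agent a word in $A^n$ and has the following property. There are a constant $\beta\ge1-\epsilon$ and independent variables $K_s\sim\sigma_s$, jointly independent of the record, such that with probability at least $1-\epsilon$ the empirical distribution of the words equals
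\begin{equation}\label{eq:words}
\beta\,K_1\otimes\dots\otimes K_n+(1-\beta)\,\delta_{(a_0,\dots,a_0)}.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:window}.

\section{Example}\label{sec:example}

\paragraph{Population matching with two states.}
We consider a zero-sum variant of Example~1 in~\cite{ssl}, in the regime of Theorem~\ref{thm:window}. Two coalitions move freely on $\{0,1\}$, and $u^1(\mu)=|\mu^1(1)-\mu^2(1)|=-u^2(\mu)$. Coalition~2 tries to match Coalition~1, which tries to escape. Let $h$ be the binary entropy, with inverse $h^{-1}:[0,\log2]\to[0,\frac12]$. We claim that
\begin{equation}\label{eq:dr}
\lim\cE^*_N=h^{-1}\big((\log2-R)^+\big).
\end{equation}

Against any $\sigma^2$, one of the two point masses earns at least $\frac12$, and the uniform distribution concedes at most $\frac12$. So $v^1(R)=\frac12$. For $v^2$, let $X=\mu^1(1)$ be drawn from $\sigma^1$. Then $g^2(\sigma^1)=-\delta$, where $\delta\le\frac12$ is the mean absolute deviation of $X$ from a median. Let $B$ be a fair bit indicating the side of the median, with ties split at random, and let $Y$ be Bernoulli$(X)$ given $(X,B)$. Then
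\[
\PP(Y=B)=\tfrac12+\tfrac12\big(\EE[X|B=1]-\EE[X|B=0]\big)=\tfrac12+\delta .
\]
Data processing and Fano's inequality give $\cI(\sigma^1)=I(X;Y)\ge\log2-h(\frac12-\delta)$. Equality holds when $X=\frac12\pm\delta$ with equal probabilities. The bound is convex and increasing in $\delta$, so $v^2(R)=-\frac12+h^{-1}((\log2-R)^+)$. Now \eqref{eq:least} gives \eqref{eq:dr}.

In particular, the least exploitability vanishes exactly when $R\ge\log 2$, that is, when
\[
L_N\ge(1-o(1))\frac{2N}{(d-1)\log_2N}.
\]
For $d=2$, this is also the number of nonadaptive weighings needed to identify $N$ coins of two possible weights~\cite{er,cm}.

\section{Conclusion}\label{sec:conclusion}

{\bf Summary.}
The pure and the mixed MFTG describe the same decentralized agents in two different regimes. We located the boundary between the regimes, with and without noise. For patient coalitions with free movement and noiseless symbols, we computed the game on the boundary.

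{\bf Related works.}
The closest works on finite populations are~\cite{ssl}, the analysis of upper and lower values for Markov policies in~\cite{guan}, and the approximation results of~\cite{skm}. The role of common randomness in team games is studied in~\cite{ssy} for a different information structure, and team-level randomization is formalized in~\cite{ll}. In these works, common randomness is either supplied or excluded. To our knowledge, its generation from the mean field has not been analyzed.

Secret correlation in repeated games with a fixed set of players is studied in~\cite{gt,gh}. The formula for $v^i$ is analogous to the entropy-constrained values of~\cite{gv,gt}. A per-capita information bound limits cooperation among many selfish players in~\cite{sw}. Key agreement from anonymity goes back to~\cite{as,ikos}, and we use the two-party exchange of~\cite{as} as a subroutine. Keys for multiple-access channels are studied in~\cite{cn,tw}, with a fixed number of users, a hidden output and free public discussion. Here the output is public, discussion must pass through the same channel, and the number of users grows.

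Our proofs also borrow several techniques. Theorem~\ref{thm:info} is a dependence-balance argument in the spirit of~\cite{hw}. The protocols use random weighings~\cite{er}, an overlap gap as in~\cite{gz}, iterative error correction with feedback~\cite{sk}, and channel simulation by rejection sampling~\cite{hjmr}; see also~\cite{cuff}. Tracking an auxiliary state follows the method of control with a guide~\cite{ks}.

{\bf Limitations and future directions.}
Our agents have memory and distinct roles, whereas those of~\cite{ssl} share a Markov policy. We also publish the state-action distributions. The broadcast protocol is not computationally efficient, and our equilibria need not be subgame perfect. We have not determined the limit inside the critical window for a fixed discount factor, for general dynamics or for noisy channels. In those cases we obtain only the order of the threshold.

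\appendix

\section{Proof of the information bound}\label{app:info}

We use two elementary facts here and in Appendix~\ref{app:broadcast}.
\begin{itemize}[leftmargin=1.1cm,itemsep=0pt]
\item[(F1)] The count vector of $k$ independent uniform symbols in $[d]$ takes no value with probability above $C(k+1)^{-(d-1)/2}$. This follows from Stirling's formula.
\item[(F2)] A noisy channel can be realized by displaying a uniform symbol with probability $d\min_{y,y'}P(y'|y)$, whatever the input, and a symbol from a residual law otherwise. Among at least $N/3$ agents, the number $k$ of uniform draws is binomial, so $\EE[1/(k+1)]\le C/N$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
Fix $i$. Let $\omega_j$ collect all the randomness of agent $j$ in coalition $i$: her initial state, her private draws, and the variables driving her transitions and her channel. Number the publication dates $n=1,\dots,n_*$, where $n_*=T(L+2)$, and let $\cH_n$ be the whole public record up to date $n$. At date $n$, coalition $i$ publishes $Y_n=\frac1N\sum_j\delta_{X^j_n}$. Here $X^j_n$ is a function of $(\omega_j,\cH_{n-1})$ with values in an alphabet of size $d_n$. Set
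\[
\delta_n=\EE\,\KL\big(Y_n\,\|\,\EE[Y_n|\cH_{n-1}]\big).
\]
The numbers $D^i_t$, $t<T$, are among the $\delta_n$.

The event $\{\cH_{n-1}=h\}$ is an intersection of $m$ events, each involving the randomness of one coalition only. Hence \emph{the coalitions are conditionally independent given the public record}. For $B\subset[N]$, independence of the $\omega_j$ and the chain rule therefore give
\begin{equation}\label{eq:upper}
\sum_{j\in B}I(\omega_j;\cH_{n_*})\le I(\omega_B;\cH_{n_*})=\sum_n\big[H(Y_n|\cH_{n-1})-H(Y_n|\cH_{n-1},\omega_B)\big].
\end{equation}

Let $J$ be an independent uniform index. Given $(Y_n,\cH_{n-1})$, the variable $X^J_n$ has law $Y_n$. Thus
\[
\frac1N\sum_jI(\omega_j;Y_n|\cH_{n-1})\ge I(X^J_n;Y_n|\cH_{n-1},J)\ge I(X^J_n;Y_n|\cH_{n-1})=\delta_n .
\]
By the chain rule,
\begin{equation}\label{eq:lower}
N\sum_n\delta_n\le\sum_{j=1}^NI(\omega_j;\cH_{n_*}).
\end{equation}

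Next, $H(Y)\le\EE\phi(Y)+\log\sum_ye^{-\phi(y)}$ for any function $\phi$. We apply this given $\cH_{n-1}$, with $\phi(y)=\lambda N\,\KL(y\|p)$, $p=\EE[Y_n|\cH_{n-1}]$ and $\lambda>0$. Pinsker's inequality gives $\KL(y\|p)\ge\frac12\sum_{x<d_n}(y_x-p_x)^2$. Summing over $Ny_x\in\mathbb Z$ in each of these coordinates yields
\begin{equation}\label{eq:entropy}
H(Y_n|\cH_{n-1})\le\lambda N\delta_n+(d_n-1)\log\big(1+\sqrt{2\pi N/\lambda}\big).
\end{equation}

\emph{Noiseless channel.} Combine \eqref{eq:upper}--\eqref{eq:entropy} with $B=[N]$ and $\lambda=1/\log N$. We obtain $N\sum_n\delta_n\le(\frac12+o(1))\log N\sum_n(d_n-1)$, and $\sum_n(d_n-1)\le T((d-1)L+C)$.

\emph{Noisy channel.} Split $[N]$ into two halves, and let $B$ be one of them. In a signalling round, condition on all the randomness except the uniform symbols drawn in that round outside $B$, in the sense of (F2). By (F1), (F2) and Jensen's inequality,
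\[
H(Y_n|\cH_{n-1},\omega_B)\ge\tfrac{d-1}2\,\EE\log(k+1)-C\ge\tfrac{d-1}2\log N-C .
\]
Take $\lambda=\frac14$ in \eqref{eq:entropy}. Each term on the right of \eqref{eq:upper} is then at most $\frac14N\delta_n+C$ in a signalling round, and at most $\frac14N\delta_n+C\log N$ at the other $2T$ dates. Adding \eqref{eq:upper} over the two halves and using \eqref{eq:lower} gives $\frac12N\sum_n\delta_n\le CT(L+\log N)$.

This proves the first bound in \eqref{eq:budget}. The second follows from the identity
\[
(1-\gamma)\sum_t\gamma^tD^i_t=(1-\gamma)^2\sum_{T\ge1}\gamma^{T-1}\sum_{t<T}D^i_t.\qedhere
\]
\end{proof}

\section{Analysis of the secret broadcast}\label{app:broadcast}

This appendix proves Theorem~\ref{thm:broadcast}. We write w.h.p.\ for ``with probability $1-o(1)$''. Fix two inputs with distinct rows of $P$, call them $0$ and $1$, and write $P_0,P_1$ for these rows. Fix $f:[d]\to\mathbb R$ with mean $0$ under $P_0$ and mean $1$ under $P_1$.

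\subsection{Short public and private messages}

\begin{lemma}[Counting]\label{lem:count}
Suppose that each agent holds a bit. There is a routine of $O(\log^3N)$ rounds whose record determines the number of ones with error probability at most $N^{-2}$, for large $N$. The law of the record depends on the bits only through that number. Without noise, there is no error.
\end{lemma}

\begin{proof}
Without noise, one round suffices. With noise, agent $j$ starts from $x_{j,0}=1$ if her bit is one and $x_{j,0}=-1$ otherwise. There are $K=\lceil\log_2(4N)\rceil$ phases of $\lceil\log^2N\rceil$ rounds. In each round of phase $k=0,\dots,K-1$, she inputs $1$ with probability $(1+x_{j,k})/2$, and $0$ otherwise. Let $\xi_{j,k}$ be the average of $2f-1$ over her displayed symbols in this phase. Its conditional mean is $x_{j,k}$. She sets $x_{j,k+1}=2(x_{j,k}-\xi_{j,k})$, clipped to $[-1,1]$.

By Hoeffding's inequality, clipping ever occurs with probability at most $2NKe^{-\log^2N/C}\le N^{-2}$. Otherwise,
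\[
\Big|\sum_jx_{j,0}-\sum_{k<K}2^{-k}\sum_j\xi_{j,k}\Big|\le N2^{-K}\le\tfrac14 .
\]
The sums $\sum_j\xi_{j,k}$ are public, so the integer $\sum_jx_{j,0}$ is recovered. All agents follow the same rule, so permuting their bits does not change the law of the record.
\end{proof}

Our protocol calls this routine fewer than $N$ times. We analyze the version in which each call also publishes the true count. The actual protocol uses the computed count instead. The two versions can be coupled to agree w.h.p., and they coincide without noise.

An agent can \emph{announce} a bit by a call in which all other agents hold $0$. She can also \emph{transfer a bit privately} to the sender, as in~\cite{as}. The two agents make $\lceil\log^2N\rceil$ calls with fresh fair bits, while the others hold $0$. In the first call with count one, her fresh bit is known to the sender and is uniform given the record. She announces the sum modulo two of this bit and the bit to be transferred. If no call has count one, she announces $0$. The record is independent of the transferred bit, and the failure probability is at most $2^{-\log^2N}$.

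\subsection{Random probes}

Let $q=\lceil3M/\epsilon\rceil\ge7$. Let $\kappa$ be the relative entropy of Bernoulli$(2/q)$ with respect to Bernoulli$(1/q)$, so that $0<\kappa\le\frac2q\log2<0.2$. Let $\dist$ be the normalized Hamming distance on $[q]^N$. Two points are \emph{far} if their distance exceeds $1-2/q$. By the Chernoff bound, at most $q^Ne^{-\kappa N}$ points are not far from a given point. Fix $\rho\in(0,\frac1{4q}]$ such that balls of radius $2\rho$ have at most $e^{\kappa N/4}$ points.

Agent $j$ draws a uniform seed $Z_j\in[q]$. The \emph{codebook} consists of independent uniform entries $c_{jt}(z)$, for $j\in[N]$, $t\ge1$ and $z\in[q]$. They take values in $[d]$ in the noiseless case and in $\{0,1\}$ in the noisy case. In \emph{probe} $t$, agent $j$ inputs $c_{jt}(Z_j)$ for $\ell$ rounds. Let $Y_t$ be the record of this probe. Without noise, we take $\ell=1$ and $\chi=\frac{d-1}2\log N$. With noise, $\ell$ is a large constant and $\chi=\frac12\log\ell$. Let $b=\lceil N^{1/10}\rceil$, and let $T_\pm$ be the least multiples of $b$ such that
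\[
\chi T_\pm\ge N(\log q\pm\kappa/2).
\]
Probabilities are averaged over the codebook, and posteriors are always conditional on it. Let $\pi_t$ be the posterior law of $Z$ given $Y_1,\dots,Y_t$.

\begin{lemma}[Posterior gap]\label{lem:gap}
For a suitable $\ell$ and all large $N$, the following hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For $t\ge T_-$, $\ \EE\,\pi_t^{\otimes2}\{\rho<\dist(z,z')\le1-2/q\}\le e^{-\sqrt N}$.
\item $\EE\,\pi_{T_+}^{\otimes2}\{\dist(z,z')>\rho\}=o(1)$.
\item A set of at most $e^{\kappa N/3}$ points, determined by the codebook and $Y_1,\dots,Y_{T_-}$, contains $Z$ with probability $o(1)$.
\item Without noise, w.h.p.\ every $z\ne Z$ with $\pi_{T_-}(z)>0$ is far from $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Noiseless channel.} If $z$ and $Z$ differ in $k\ge1$ coordinates, they produce the same outcome in a probe with probability at most $\min(\frac12,Ck^{-(d-1)/2})$, by (F1). These events are independent across probes.

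There are $e^{O(N/\log^2N)}$ points with $k\le N/\log^3N$. Each survives $T_-$ probes with probability at most $2^{-T_-}\le e^{-N/(C\log N)}$. For larger $k$, a point survives $T_\pm$ probes with probability at most $e^{-(1-o(1))\chi T_\pm}=q^{-N}e^{\mp\kappa N/2+o(N)}$. A union bound over the points that are not far from $Z$ gives (i) and (iv). A union bound over all points gives (ii).

W.h.p., all counts in the first $T_-$ probes lie within $\sqrt N\log N$ of $N/d$. There are at most $e^{(1+o(1))\chi T_-}=q^Ne^{-\kappa N/2+o(N)}$ such records. For a given codebook, the corresponding sets in (iii) cover a fraction at most $e^{-\kappa N/6+o(N)}$ of $[q]^N$. This proves (iii).

\emph{Noisy channel.} The constants in this part do not depend on $\ell$. Let $\Phi_t(z)=\sum_jc_{jt}(z_j)$. Let $\hat\Phi_t$ be $1/\ell$ times the sum of $f$ over all symbols displayed in probe $t$, which is a function of $Y_t$. Given $Z$ and the codebook, the errors $\hat\Phi_t-\Phi_t(Z)$ are independent, centered and sub-Gaussian with variance parameter $CN/\ell$. Hence, for $T\in\{T_-,T_+\}$,
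\[
\sum_{t\le T}(\hat\Phi_t-\Phi_t(Z))^2\le CTN/\ell
\]
except with probability $e^{-T}$. A sample $Z'$ from $\pi_t$, with $t\ge T$, has the same joint law with the codebook and $Y_1,\dots,Y_T$ as $Z$ has. So it satisfies the same bound. Except with probability $2e^{-T}$, the point $z=Z'$ therefore satisfies
\begin{equation}\label{eq:fit}
\sum_{t\le T}(\Phi_t(z)-\Phi_t(Z))^2\le4CTN/\ell .
\end{equation}
Now fix $Z$ and $z$ with $\dist(z,Z)>\rho$. The differences $\Phi_t(z)-\Phi_t(Z)$ are independent integers whose point probabilities are at most $C/\sqrt{\rho N}$. For $N\ge\ell$, this gives $\EE\exp(-\ell(\Phi_t(z)-\Phi_t(Z))^2/N)\le C/\sqrt{\rho\ell}$. By Markov's inequality, \eqref{eq:fit} has probability at most $C_1^Te^{-\chi T}$ for a constant $C_1$. Choose $\ell$ so large that $C_1^{T_+}\le e^{\kappa N/12}$. The same two union bounds, restricted to points at distance above $\rho$, give (i) and (ii).

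For (iii), let $Q_\phi$ be the law of $Y_t$ when $\Phi_t(Z)=\phi$. We first show that
\begin{equation}\label{eq:neighbor}
\|Q_{\phi+1}-Q_\phi\|_1\le C\sqrt{\ell/N}.
\end{equation}
The two laws differ in the input $x\in\{0,1\}$ of one agent. In one round, condition on which other agents draw uniformly, say $k$ of them, and on the symbols of the remaining ones. The count vector $h$ of these $k$ agents and the distinguished agent has density $\frac d{k+1}\sum_yP_x(y)h_y$ with respect to the count vector of $k+1$ uniform symbols. This density has variance at most $d/(k+1)$. The squared Hellinger distance between the cases $x=0$ and $x=1$ is thus at most $4d/(k+1)$. By convexity and (F2), it is at most $C/N$ without the conditioning. It is subadditive over the $\ell$ independent rounds, which proves \eqref{eq:neighbor}.

Set $\varphi(\phi)=e^{-(\phi-N/2)^2/N}$ and $Q^*(y)=\max_\phi\varphi(\phi)Q_\phi(y)$. Bounding the maximum by the first term plus the sum of the absolute increments, we get
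\[
\sum_yQ^*(y)\le1+\sum_\phi|\varphi(\phi+1)-\varphi(\phi)|+C\sqrt{\ell/N}\sum_\phi\varphi(\phi)\le C\sqrt\ell .
\]
The variables $(\Phi_t(Z)-N/2)^2/N$ are independent, with mean $\frac14$ and bounded variance. So w.h.p.\ $\prod_{t\le T_-}\varphi(\Phi_t(Z))\ge e^{-T_-}$. For a seed vector with this property, the likelihood of $(y_t)_{t\le T_-}$ is at most $e^{T_-}\prod_tQ^*(y_t)$. Summing over records and over the points of the set, the probability in (iii) is at most
\[
o(1)+q^{-N}e^{\kappa N/3}C_2^{T_-}e^{\chi T_-}=o(1)+C_2^{T_-}e^{-\kappa N/6+o(N)}
\]
for a constant $C_2$. This tends to zero once $\ell$ is also large enough that $C_2^{T_-}\le e^{\kappa N/12}$.
\end{proof}

\subsection{The protocol}

Let $\lambda=e^{-N^{1/5}}$. A point $z$ is \emph{heavy at $t$} if $\pi_t(z)>0$ and the ball of radius $\rho$ around $z$ has $\pi_t$-mass at least $\lambda$. Let $\cL_t$ be a maximal set of heavy points at pairwise distances above $2\rho$, chosen by a fixed rule. The list $\cL_t$ is public and has at most $1/\lambda$ elements. Every heavy point lies within $2\rho$ of it. The \emph{checkpoints} are the multiples of $b$ in $(T_-,T_+]$.

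\begin{enumerate}[leftmargin=0.6cm,itemsep=1pt]
\item The sender announces $\lceil N^{1/4}\rceil$ independent uniform indices. The corresponding agents transfer their seeds to her privately.
\item The agents run the probes. At each checkpoint $t$, the sender announces whether some point of $\cL_t$ disagrees with at most a fraction $3\rho$ of her sample. At the first checkpoint $\tau$ where this happens, probing stops, and she privately selects the first such point $U$. If it never happens, $\tau=T_+$ and $U$ is a failure symbol, which matches no seed.
\item The sender sets $U^{(W)}=U$. She draws the other entries of $(U^{(1)},\dots,U^{(M)})$ independently from the conditional law of $U$ given the record so far. She announces all entries through their indices in $\cL_\tau$.
\item Agent $j$ outputs $w$ if $w$ is the only index with $U^{(w)}_j=Z_j$. If there is no such unique index, she outputs $\bot$.
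\end{enumerate}
Idle rounds are added at the end to make the length deterministic.

\begin{proof}[Proof of Theorem~\ref{thm:broadcast}]
\emph{Length.} There are $O(N^{9/10})$ calls to the counting routine, which take $o(N/\log N)$ rounds. The probes take at most $\ell T_+$ rounds. Since $qe^{\kappa/2}\le3.5\,e^{0.1}M/\epsilon\le4M/\epsilon$, part (a) follows.

\emph{Secrecy.} Steps 1 and 2 do not involve $W$. Given their record, the entries $U^{(1)},\dots,U^{(M)}$ are independent and identically distributed, whatever $W$ is. This proves (b), for every codebook.

\emph{Accuracy of $U$.} We regard all $T_+$ probes as defined, whether or not they are run. If $Z$ is heavy at $T_-$, it lies within $2\rho$ of $\cL_{T_-}$. That neighborhood has at most $e^{\kappa N/4}/\lambda\le e^{\kappa N/3}$ points. By Lemma~\ref{lem:gap}(iii), w.h.p.\ $Z$ is not heavy at $T_-$. By Lemma~\ref{lem:gap}(ii), w.h.p.\ it is heavy at $T_+$.

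The sampled indices are independent of $Z$ and of the lists, and the lists contain at most $T_+/\lambda$ points in total. By Hoeffding's inequality, w.h.p.\ the sample estimates the distance from $Z$ to each of these points within $\rho$. Also, w.h.p.\ all private transfers succeed. On these events, the sender stops no later than the first checkpoint at which $Z$ is heavy. Therefore, w.h.p.,
\begin{equation}\label{eq:stop}
\dist(U,Z)\le4\rho\le1/q\qquad\text{and}\qquad Z\text{ is not heavy at }\tau-b .
\end{equation}

\emph{The other entries are far.} Let $(Z',U')$ be a conditionally independent copy of $(Z,U)$ given the record of Steps 1 and 2. We show that w.h.p.\ $Z'$ is far from $Z$.

The record $Y_0$ of Step~1 is independent of $Z$, the codebook and the probes. The announcements of Step~2 carry no information beyond $\tau$. So the conditioning is on $(Y_0,\dots,Y_\tau,\tau)$. Fix a checkpoint $t$, and let
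\[
E_t=\{(z,z'):z\text{ is not heavy at }t-b,\ z'\text{ is not far from }z\}.
\]
The definition of heavy points and Lemma~\ref{lem:gap}(i) give $\EE\,\pi_{t-b}^{\otimes2}(E_t)\le\lambda+e^{-\sqrt N}\le2\lambda$.

The variable $V=(Y_{t-b+1},\dots,Y_t,\mathbf 1_{\tau=t})$ takes at most $n_V=2(N+1)^{d\ell b}$ values. Given $Y_0,\dots,Y_{t-b}$, let $p_v$ be the probability that $V=v$, and let $\pi^v$ be the posterior of $Z$ on this event. Then $\pi_{t-b}=\sum_vp_v\pi^v$. With $e_v=(\pi^v)^{\otimes2}(E_t)\le1$, the Cauchy--Schwarz inequality gives
\[
\Big(\sum_vp_ve_v\Big)^2\le n_V\sum_vp_v^2e_v\le n_V\,\pi_{t-b}^{\otimes2}(E_t).
\]
Hence $\PP(\tau=t,\ (Z,Z')\in E_t)\le\sqrt{2\lambda n_V}$. Since $\log n_V=O(N^{1/10}\log N)$, the sum over checkpoints tends to zero. Together with \eqref{eq:stop}, this proves the claim.

\emph{Decoding.} The pair $(Z',U')$ also satisfies the first inequality of \eqref{eq:stop} w.h.p. So w.h.p.\ each $U^{(w)}$ with $w\ne W$ agrees with $Z$ in at most $3N/q$ coordinates. The fraction of agents who do not output $W$ is then at most $1/q+3(M-1)/q\le\epsilon$.

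Without noise, $U$ has positive posterior mass, so Lemma~\ref{lem:gap}(iv) and \eqref{eq:stop} give $U=Z$ w.h.p. Then no agent outputs a wrong index. The agents who output $W$ form the set $B_W$, where
\[
B_w=\{j:U^{(w)}_j\ne U^{(w')}_j\text{ for all }w'\ne w\}.
\]
The sets $B_w$ are public. We let an agent keep her output $w$ only if she is among the first $\lceil(1-\epsilon)N\rceil$ elements of $B_w$. This gives the exact count in (c).

Finally, we fix a codebook for which the sum over $W$ of the failure probabilities is at most its average. In the noiseless case, agents outside a subgroup display a fixed symbol during the probes, and their contribution is subtracted. The sender's role does not require a seed. This proves the last assertion.
\end{proof}

\section{Proof of the existence threshold}\label{app:exist}

\begin{proof}[Proof of Theorem~\ref{thm:exist}(a)]
Let the mesh be $\eta\le1$, and write $\check A^i=\{\check a^i_1,\dots,\check a^i_{M_i}\}$ and $\zeta_i=\eta/(2M_i)$.

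\emph{Step 1: separating the actions.} For each $\mu^i$, we choose $b^i_1,\dots,b^i_{M_i}\in\bar A^i$, depending on $\mu^i$, such that
\[
\|\mu^i\otimes b^i_w-\mu^i\otimes\check a^i_w\|_1\le\eta,\qquad\|\mu^i\otimes b^i_w-\mu^i\otimes b^i_{w'}\|_1\ge\zeta_i\quad(w\ne w').
\]
This is trivial if $M_i=1$. Otherwise, take distinct $a_0,a_1\in A^i$ and consider $(1-\frac\eta2)\check a^i_w+\frac\eta2(s\delta_{a_0}+(1-s)\delta_{a_1})$ for $s\in[0,1]$. The corresponding state-action distributions form a segment of length $\eta$, all of whose points satisfy the first condition. Each earlier choice excludes a part of length at most $\eta/M_i$. So the $b^i_w$ can be chosen one after another.

\emph{Step 2: the guide.} Under any profile, let $\hat W^i_t$ be the first index minimizing $\|\nu^i_t-\mu^i_t\otimes b^i_w\|_1$, and let $\hat a^i_t$ be the element of $\check A^i$ with this index. Since $\check A^i$ is an $\eta$-net, the minimum is at most $2\eta$. Hence $\|\nu^i_t-\mu^i_t\otimes\hat a^i_t\|_1\le3\eta$. Define a public process by
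\[
\check s_0=\mathrm{Proj}_{\check S}(\bar s_0),\qquad\check s_{t+1}=\mathrm{Proj}_{\check S}\,\bar F(\check s_t,\hat a_t),
\]
and set $\check J^i=(1-\gamma)\EE\sum_t\gamma^t\bar r^i(\check s_t,\hat a^i_t)$.

Let $\omega$ be a bounded modulus of continuity in $\mu$ for $\bar F$ and the $\bar r^i$, uniform in the actions. The errors $e_t=\|\mu_t-\check s_t\|_1$ satisfy
\[
e_0\le\eta+\xi_0,\qquad e_{t+1}\le\omega(e_t)+(3m+1)\eta+\xi_{t+1},\qquad\EE\xi_t\le C/\sqrt N,
\]
where the $\xi_t$ are the sampling errors of the independent initial states and transitions. The true and the guide rewards at stage $t$ differ by at most $3\eta\|r^i\|_\infty+\omega(e_t)$. We truncate the discounted sums at a finite horizon and use induction on $t$. For all small $\eta$ and large $N$, this gives
\begin{equation}\label{eq:guide}
|J^i-\check J^i|\le\epsilon/(3m)\qquad\text{for every profile and every }i.
\end{equation}

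\emph{Step 3: the profile.} At stage $t$, the sender of coalition $i$ draws an index $W^i_t$ according to $\check\pi^i(\check s_t)$. She broadcasts it by Theorem~\ref{thm:broadcast}, with error fraction $\zeta_i/8$. This fits in $L_N$ rounds for large $N$. An agent with output $w$ and state $x$ draws her action from $b^i_w(\cdot|x)$, and an agent with output $\bot$ plays a fixed action. If $M_i=1$, no broadcast is needed.

Condition on the entire past at the start of the stage, including all private histories. If coalition $j$ follows this policy, then with probability $1-o(1)$ the distribution $\nu^j_t$ is at distance less than $\zeta_j/2$ from $\mu^j_t\otimes b^j_{W^j_t}$. In that case $\hat W^j_t=W^j_t$. The $o(1)$ is uniform in the past.

\emph{Step 4: deviations.} Let coalition $i$ use any policy. Given the past, $\hat W^i_t$ depends only on the randomness of coalition $i$ and on the records of the other coalitions' broadcasts. By Theorem~\ref{thm:broadcast}(b) and Step~3, the conditional law of $(\hat a^i_t,\hat a^{-i}_t)$ is within $o(1)$ in total variation of the product of its first marginal and $\check\pi^{-i}(\check s_t)$.

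Let $V^i$ be the normalized value function of $\check\pi$. Since $\check\pi$ is a stationary equilibrium, no action improves on $V^i$ at any state. Therefore
\[
\EE\big[(1-\gamma)\bar r^i(\check s_t,\hat a^i_t)+\gamma V^i(\check s_{t+1})\big]\le\EE V^i(\check s_t)+o(1),
\]
uniformly in $t$ and in the deviation. Equality holds up to $o(1)$ if coalition $i$ does not deviate. Summing with weights $\gamma^t$ gives $\check J^i\le V^i(\check s_0)+o(1)$ for every deviation, and $\check J^i=V^i(\check s_0)+o(1)$ without deviation. The result follows from \eqref{eq:guide}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}(b)]
Along a subsequence, the numbers $R_N$ of Theorem~\ref{thm:info} are bounded by some $R<\infty$. Take an integer $k\ge4e^R$. Let two coalitions move freely on $[k]$, starting from the same point mass, with $u^1(\mu)=\frac12\|\mu^1-\mu^2\|_1=-u^2(\mu)$. Fix any profile. The deviations below are defined by induction on $t$.

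Coalition~1 can send all its agents to a state $x$ that minimizes $\EE[\mu^2_{t+1}(x)|\cF_t]$. This earns at least $\gamma(1-1/k)$.

Coalition~2 can move to $\EE[\mu^1_{t+1}|\cF_t]$, rounded to multiples of $1/N$. The Bretagnolle--Huber inequality states that $\frac12\|p-p'\|_1\le1-\frac12e^{-\KL(p\|p')}$. With data processing, Jensen's inequality and \eqref{eq:budget}, it shows that this deviation earns at least $-\gamma(1-\frac12e^{-R}+k/N)$.

Since $J^1+J^2=0$, the exploitability is at least the sum of these two payoffs. Thus $\cE^*_N\ge\gamma(\frac14e^{-R}-k/N)$ along the subsequence.
\end{proof}

\section{Analysis of the critical window}\label{app:window}

\begin{proof}[Proof of Proposition~\ref{prop:synth}]
Choose $\eta\in(0,\min(\epsilon,1)/4)$ such that $\bar\cI+\eta+2\eta\log|A|<R$. The sender draws $K=(K_1,\dots,K_n)$. Put
\[
P_K=\bigotimes_sK_s,\qquad Q=\bigotimes_s\bar\sigma_s,\qquad\Lambda=e^{n(\bar\cI+\eta)},\qquad E_K=\{y\in A^n:P_K(y)\le\Lambda Q(y)\}.
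\]
When $K$ is random and $y\sim P_K$, the variable $\log(P_K(y)/Q(y))$ is a sum of $n$ independent bounded terms with total mean $n\bar\cI$. For large $n$, we therefore have $P_K(E_K)\ge1-\eta/4$ with probability at least $1-\eta/2$.

\emph{Selecting words.} A \emph{dictionary} is a list of $M=\lceil n\Lambda\rceil$ independent words with law $Q$. The sender scans it and accepts a word $y$ with probability $\mathbf 1_{E_K}(y)P_K(y)/(\Lambda Q(y))$. She selects the first accepted word, or the first word if none is accepted. If $P_K(E_K)\ge1-\eta/4$, no word is accepted with probability at most $e^{-n/2}$, and an accepted word has law $P_K(\cdot|E_K)$. For large $n$, the law of the selected word is thus within $\eta/2$ of $P_K$ in total variation.

Fix such an $n$ and use $G\ge1/\eta$ independent dictionaries. We choose $G$ so that all the numbers $GP_K(y)$ are integers. If $G$ is large, then with probability at least $1-\eta$ the empirical distribution of the $G$ selected words is within $\eta$ of $P_K$ in total variation. We fix dictionaries for which this still holds. The law of $K$ is unchanged.

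\emph{Making the counts exact.} Form $G$ main groups and $G'=\lceil\eta G\rceil$ reserve groups, each of $N'=\lfloor N/(G+G')\rfloor$ agents. Each main group has its own dictionary and is assigned its selected word. Whenever a word $y$ is assigned to more than $GP_K(y)$ groups, the sender declares the excess groups idle. On the event above, the total deficit is at most $\eta G$. She fills it by assigning words to reserve groups, and declares the other reserve groups idle. Exactly $GP_K(y)$ groups are then assigned the word $y$. Outside that event, all groups are idle.

\emph{Broadcasting.} The sender applies Theorem~\ref{thm:broadcast} to each group in turn, with error fraction $\eta$. A main group has $M+1$ possible messages, namely a dictionary index or ``idle''. A reserve group has $|A|^n+1$. Agents who are in no group, are idle, or output $\bot$ take the word $(a_0,\dots,a_0)$.

The record is independent of $K$ by Theorem~\ref{thm:broadcast}(b). By the exact count in Theorem~\ref{thm:broadcast}(c), \eqref{eq:words} holds with probability at least $1-\eta-o(1)$, where $\beta=G\lceil(1-\eta)N'\rceil/N\ge1-3\eta-o(1)$. Since $G'/(G+G')\le2\eta$ and $\log N'\sim\log N$, the number of rounds is at most
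\[
(1+o(1))\frac{2N}{(d-1)\log N}\Big[\log\frac{4(M+1)}\eta+2\eta\log\frac{4(|A|^n+1)}\eta\Big].
\]
The bracket divided by $n$ tends to $\bar\cI+\eta+2\eta\log|A|<R$ as $n\to\infty$. So the protocol fits in $nL_N$ rounds when $n$, and then $N$, are large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
\emph{Part (a).} We define a deviation of coalition $i$ by induction on $t$. For $j\ne i$, let $\sigma^j_t$ be the conditional law, given $\cF_t$, of the action distribution of coalition $j$. These action distributions are conditionally independent, as shown in Appendix~\ref{app:info}. Coalition $i$ plays a maximizer in the definition of $g^i(\sigma^{-i}_t)$, rounded to multiples of $1/N$. Its payoff is $\int g^i\,d\theta_N+o(1)$, where
\[
\theta_N=(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}(\sigma^{-i}_t).
\]
By data processing, $\EE\,\cI(\sigma^j_t)\le D^j_t$. So \eqref{eq:budget} shows that $\theta_N$ is admissible for $v^i(R_N)$. Since $R_N\to R$ and $v^i$ is continuous, (a) follows.

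\emph{Punishment.} We next show that, for each $\epsilon'>0$ and large $N$, the other coalitions can hold coalition $i$ to $v^i(R)+\epsilon'$ from any history. If $R=0$, they repeat a rounded pure minmax profile.

Let $R>0$ and $\epsilon>0$. Choose a finite $R'<R$ with $v^i(R')\le v^i(R)+\epsilon$, and a minimizer $\theta$ for $v^i(R')$. We approximate $\theta$ weakly by the uniform measure on a finite list of profiles whose components are supported on finitely many rational points. Since $g^i$ and $\cI$ are continuous, this gives a periodic sequence $(\sigma^{-i}_s)$ along which each coalition has average information below $R$, and $g^i$ has average at most $v^i(R)+2\epsilon$. Apply Proposition~\ref{prop:synth} to each coalition $j\ne i$, with a common $n\ge1/\epsilon$.

Divide time into blocks of $n+1$ stages. During the signalling rounds of each block, every punishing coalition prepares the words for the next block. In the first stage of a block, all its agents play $a_0$. In the other $n$ stages, they play the letters of their words. Throughout the first block, they play $a_0$.

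Consider any later block. When \eqref{eq:words} holds for all punishing coalitions, the state and state-action distributions that they publish after the first stage of the block and before playing letter $s$ are functions of $K^{-i}_1,\dots,K^{-i}_{s-1}$. Compare the actual play with the play in which \eqref{eq:words} is used for these coalitions throughout the block. The two differ with probability at most $m\epsilon$. The earlier blocks, all protocol records and the randomness of coalition $i$ are jointly independent of the variables $K$ of this block. In the second play, the action of coalition $i$ at letter $s$ is therefore independent of $K^{-i}_s$. The expected reward that results is at most $g^i(\sigma^{-i}_s)+\omega(2m\epsilon)$, where $\omega$ is a modulus of continuity of $u^i$.

The expected average reward over the block is thus at most $v^i(R)+C\epsilon+\omega(2m\epsilon)$, where $C$ does not depend on $\epsilon$. The block length is fixed and $\gamma_N\to1$, so the first block and the discounting within blocks contribute $o(1)$. Taking $\epsilon$ small proves the claim.

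\emph{Part (b).} Given $w\in\mathcal U$, choose a periodic path in $\bar S$ whose average reward is within $\epsilon'$ of $w$ in each coordinate, and round it to multiples of $1/N$. The coalitions follow this path and ignore the signals. At the first stage where an action distribution departs from the path, the departing coalition with the smallest index is punished forever.

Along the path, the payoffs are within $\epsilon'+o(1)$ of $w$. If coalition $i$ first departs at a possibly random stage $\tau\le\infty$, its payoff is at most
\[
\EE\big[(1-\gamma^\tau)w^i+\gamma^\tau v^i(R)\big]+\epsilon'+o(1)\le\max(w^i,v^i(R))+\epsilon'+o(1).
\]
Letting $\epsilon'$ tend to zero slowly with $N$ gives $J^i\to w^i$ and $\limsup\cE^i\le(v^i(R)-w^i)^+$. Part (a) gives the matching lower bound. The final assertions follow from (a) and (b), because every payoff vector lies in the compact set $\mathcal U$.
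\end{proof}

\end{document}
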